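# What Censoring Times Are Worth under Outcome-Dependent Covariate Censoring: Sharp Efficiency Bounds for Low and High Censoring Rates

Claude

*Autonomous unpublished manuscript*

## Summary

The augmented inverse probability weighted (AIPW) estimators of Vazquez and others (2025), for regression with a right-censored covariate, use censoring times only to fit their weights. We determine how much asymptotic efficiency this can cost. Call the probability that an exit from follow-up is a censoring, given the exit time, outcome and other covariates, the *local censoring rate*. When it is a constant $q$, the worst-case efficiency of the best estimator of this form is exactly $(1-2q)^2$. Censoring times therefore matter little at very low or very high rates, and can carry almost all of the information at 50%. The guarantee extends to varying local rates under a one-sided condition, and covers all estimating functions and Fisher information. It is sharp in normal regression with outcome-dependent censoring, even when the weights are fitted by any fixed parametric model. The overall censoring rate alone guarantees nothing. For arbitrary event and censoring hazards, optimally updating the augmentation whenever the conditional probability of remaining at risk halves retains 97% of the efficiency of continuous updating, and the exact constant is attained.

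**Key words:** Censored covariate; Efficiency; Hardy's inequality; Inverse probability weighting; Outcome dependent.

## 1. Introduction

Studies of progressive disease often relate a measured outcome to the time of a clinical event that many participants have not reached when they leave. In Huntington disease, for example, symptom scores are modeled against time to the onset of cognitive impairment. The event time is then a right-censored covariate, and dropout may depend on the symptoms being modeled.

We consider the model $Y=m(X,Z;\beta)+\epsilon$ with $\epsilon\sim\mathrm{Normal}(0,\sigma^2)$. Writing $V=(Y,Z)$, we observe $O=(V,W,\Delta)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. The censoring time $C$ may depend on $Y$, but $C\perp X\mid V$.

Inverse probability weighting corrects the resulting bias (Matsouaka and Atem, 2020). Vazquez and others (2025) improve its precision by adding an augmentation term built from a function of $V$. They recommend these AIPW estimators above roughly 60% censoring and maximum likelihood below. Han and others (2026) have since derived the semiparametric efficiency bound and an estimator, SPYCE, that attains it. The optimal augmentation of a given estimating function is also known (Robins and Rotnitzky, 1992). Both improvements use the time at which each censored participant left. These results identify the best estimator, but do not bound how much better it is than AIPW.

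The value of censoring times has been studied in other ways. Vazquez and others (2024) compare estimators for censored and missing covariates. Hu and others (1998) estimate a lifetime distribution without censoring times. Hoshino and others (2026), in a design that also records censoring times for participants with events, give information identities and characterize when the censoring times of the others help. We know of no earlier sharp bound on the gain in terms of the censoring rate.

In this paper we give such bounds.

- If the local censoring rate stays below $a$ or stays above $1-a$, where $a<1/2$, censoring times can improve information or variance by a factor of at most $(1-2a)^{-2}$. A weaker condition suffices (Theorem 1).
- This factor is sharp at every $a$. It is unbounded at a local rate of one half, and unbounded at every overall rate (Proposition 1 and Theorem 2).
- If the augmentation is updated by the time the at-risk probability has fallen to a fraction $s$ of its previous value, the worst-case efficiency is exactly $4\sqrt s/(1+\sqrt s)^2$, with no condition on the censoring rate (Theorem 3).

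All results concern information and asymptotic variance. The guarantees refer to the true weights and the best augmentation.

Our proofs use the hazard representation of scores of Ritov and Wellner (1988) and Efron and Johnstone (1990), whose link to Hardy's inequality is reviewed by Klaassen and Wellner (2021). We reduce the loss to a weighted Hardy inequality and bound it by the Riccati method (Beesack, 1961). At a constant local rate, that inequality is the Poincaré inequality for the exponential law (see Bobkov and Ledoux, 1997).

Section 2 gives notation and a cautionary example. Section 3 states the bounds, Section 4 evaluates them numerically, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. A cautionary example for existing estimators

We suppress conditioning on $V$ in the notation and assume the following throughout. Given $V$, the covariate $X$ has a density on $(0,b)$, where $b=b(V)\le\infty$ is its upper endpoint. Its hazard is $\lambda_X$ and its survival function is $\bar F$. On $(0,b)$, $C$ has hazard $\lambda_C$ and survival function $\pi(t)=\exp(-\int_0^t\lambda_C)>0$. We do not require $\pi$ to be bounded away from zero.

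Let $R=\bar F\pi$ be the probability of remaining at risk, and let $H=1-R$. The *local censoring rate* is
$$q(t)=\frac{\lambda_C(t)}{\lambda_X(t)+\lambda_C(t)}=\mathrm{pr}(\Delta=0\mid W=t,V),$$
and $p(t)=1-q(t)$. A constant local rate $q$ means that $\pi=\bar F^{\,k}$ with $k=q/(1-q)$, as in Koziol and Green (1976). The overall censoring rate is then also $q$.

### 2.1 Two ways to augment

For a square-integrable function $h(X,V)$, the AIPW estimating function is
$$\Phi(h,\Psi)=\frac{\Delta h}{\pi(W)}+\Big\{1-\frac{\Delta}{\pi(W)}\Big\}\Psi(V).\tag{2.1}$$
Both variants of Vazquez and others (2025) have this form, with $h$ equal to the regression score $S^F$. A censored participant contributes $\Psi(V)$, whatever the value of $W$. With $w=1/\pi(X)-1$, the smallest second moment of (2.1) is
$$B(h)=\min_\Psi E\{h^{\otimes2}+w(h-\Psi)^{\otimes2}\}.$$
When $0<E(w\mid V)<\infty$, the minimizer is their efficient choice $\Psi=E(wh\mid V)/E(w\mid V)$. When $E(w\mid V)=\infty$, at most one value of $\Psi$ gives a finite result.

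The fully augmented estimating function of Robins and Rotnitzky (1992) updates its prediction of $h$ throughout follow-up. Define
$$\bar h(t)=E(h\mid X>t,V),\qquad r_h=h-\bar h,\qquad M(t)=\Delta I(W\le t)-\int_0^{t\wedge W}\lambda_X .$$
The function and its second moment are
$$\Phi^*(h)=\bar h(0)+\int\frac{r_h}{\pi}\,dM,\qquad B^*(h)=E\Big\{\bar h(0)^{\otimes2}+\frac{r_h(X)^{\otimes2}}{\pi(X)}\Big\}.$$

The efficiency of one estimator relative to a second is the asymptotic variance of the second divided by that of the first.

### 2.2 Optimally augmented but inefficient

The two estimators can differ greatly even for a straight line.

**Proposition 1.** *Let $Y=\beta_0+\beta_1X+\epsilon$, with known weights and constant local censoring rate $q\in(0,1)$. Let $\kappa$ be the efficiency of the best AIPW estimator of $\beta_1$ relative to the fully augmented estimator, both built from $S^F$.*

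*(i) Let $\beta_1=0$ and $X=(e^{\xi T}-1)/\xi$, where $T$ is standard exponential, $2\xi<1-k$, and $X=T$ if $\xi=0$. Then both variances are finite and*
$$\frac1\kappa=1+\frac{k}{\{(1-k)_+-\xi\}^2}.$$
*In particular, $\kappa\to(1-2q)^2$ as $\xi\uparrow(1-k)/2$.*

*(ii) For every $\varepsilon>0$, there are a bounded $X$ and a slope $\beta_1\ne0$ for which censoring is outcome-dependent, both variances are finite, and $\kappa\le(1-2q)^2+\varepsilon$.*

Thus at 60% censoring the AIPW estimator can need almost 25 times as many participants as the fully augmented estimator, with every model correctly specified. We show next that no example with this constant local rate is worse.

## 3. Sharp efficiency bounds for outcome-dependent censoring

We first allow the augmentation to be updated at *landmarks* $0=t_0<t_1<\cdots$, which may depend on $V$. The landmarks $\mathcal T$ either increase to $b$ or are finitely many, in which case the last cell ends at $b$. Put
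$$N(t)=\frac{I(C\ge t\wedge X)}{\pi(t\wedge X)},\qquad \Phi_{\mathcal T}(h,\Psi)=\frac{\Delta h}{\pi(W)}-\sum_j\Psi_j(V)\{N(t_{j+1})-N(t_j)\}.\tag{3.1}$$
This has conditional mean $h$ given $(X,V)$ for all choices of the $\Psi_j$. It uses only $O_{\mathcal T}=(V,\Delta,\Delta X,J)$, where $J$ indexes the cell $(t_j,t_{j+1}]$ containing $W$. With a single cell, (3.1) reduces to (2.1), and $O_{\mathcal T}$ is the data of a missing covariate problem.

We say that $\mathcal T$ *guarantees efficiency* $\kappa>0$ if both of the following hold.

**(E1)** For every square-integrable $g(X,V)$,
$$E\{E(g\mid O_{\mathcal T})^2\}\ge\kappa\,E\{E(g\mid O)^2\}.$$

**(E2)** For every square-integrable vector $\Phi(O)$, with $h=E(\Phi\mid X,V)$, some $\Psi$ satisfies
$$E\{\Phi_{\mathcal T}(h,\Psi)^{\otimes2}\}\preceq\kappa^{-1}E(\Phi^{\otimes2}).$$

Taking $g$ to be a score, (E1) says that $O_{\mathcal T}$ retains a fraction $\kappa$ of the Fisher information when the censoring law is known. Minimizing over nuisance scores gives the same conclusion for efficient information in any model for $(X,V)$. Property (E2) says that every influence function, including those of SPYCE and maximum likelihood, has a counterpart of the form (3.1) with at most $1/\kappa$ times its variance.

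### 3.1 The AIPW estimator under low and high censoring rates

**Condition C($a$).** For almost every $V$, either $q(t)H(t)\le a$ for $dH$-almost all $t$, or $p(t)H(t)\le a$ for $dH$-almost all $t$.

The condition involves only the law of the observed data, and the alternative that holds may vary with $V$. Each of the following is sufficient at a given $V$:

- $q(t)\le a$ throughout follow-up, or $q(t)\ge1-a$ throughout follow-up;
- $q(t)$ is nonincreasing and $\mathrm{pr}(\Delta=0\mid V)\le a$;
- $q(t)$ is nondecreasing and $\mathrm{pr}(\Delta=0\mid V)\ge1-a$.

In the second case $q(t)H(t)\le\int_0^tq\,dH\le a$, and the third is analogous.

**Theorem 1.** *Assume $C\perp X\mid V$ and Condition C($a$) with $0<a<1/2$. Then a single cell, that is, the AIPW form (2.1), guarantees efficiency $(1-2a)^2$.*

The AIPW estimator built from $S^F$ targets the root of $E(S^F)=0$ even when the regression model is wrong. Theorem 1 gives a lower bound for all estimators that share this robustness.

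**Corollary 1.** *Assume the conditions of Theorem 1, that the regression model holds, and that $\mathcal J=E(S^{F\otimes2})$ is finite and nonsingular. Consider any asymptotically linear estimator of the root of $E(S^F)=0$ that is regular when the law of $(X,V)$ is unrestricted. Its asymptotic covariance satisfies*
$$\Sigma\succeq(1-2a)^2\,\Sigma_{\rm AIPW},\qquad\Sigma_{\rm AIPW}=\mathcal J^{-1}B(S^F)\mathcal J^{-1}.$$

Proposition 1 shows that this constant is sharp with known weights. One might hope to do better by estimating the weights, replacing $S^F$, or adding a few landmarks. None of these changes the worst case.

To show this, fix $\beta_1\neq0$, $x_0>0$ and $q_0,q\in(0,1)$. Let $X$ be standard exponential and
$$Y=\beta_0+\beta_1\min(X,x_0)+\beta_2g(X)+\epsilon,\qquad\text{with true values }\beta_2=0,\ \sigma=1.\tag{3.2}$$
Let the local censoring rate be $q_0$ before $x_0$ and $q$ afterwards. Censoring depends on $Y$ because $\lambda_X$ does. The law of the data does not depend on the regressor $g$.

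Fitting the weights by a correctly specified parametric model adds a linear function of its score $S_\eta$ to the influence function. The score is square-integrable and satisfies $E(S_\eta\mid X,V)=0$.

**Theorem 2.** *In design (3.2), fix finitely many nonrandom landmarks, any finite-dimensional censoring score $S_\eta$, and $\varepsilon>0$. Each of the following holds for some smooth, compactly supported $g$.*

*(i) Every estimator of $\beta_2$ based on $\Phi_{\mathcal T}(S^F,\Psi)$, with known or fitted weights, has efficiency at most $(1-2q)^2+\varepsilon$ relative to the estimator based on $\Phi^*(S^F)$.*

*(ii) In the regression model with the law of $X$ unrestricted, every regular estimator of $\beta_2$ with an influence function of the form $\varphi(O_{\mathcal T})+\gamma^{\rm T}S_\eta$ has efficiency at most $(1-2q)^2+\varepsilon$ relative to the semiparametric bound.*

*Moreover, with $q=1/2$, one can choose $(x_0,q_0)$ to give any overall censoring rate in $(0,1)$.*

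Part (ii) covers AIPW estimators with every choice of $h$ and $\Psi$. Taking $q_0=q$, Theorems 1 and 2 show that their worst-case efficiency at constant local rate $q$ is exactly $(1-2q)^2$. Taking $q=1/2$ shows that no overall censoring rate gives a positive guarantee.

### 3.2 A landmark estimator for all censoring rates

A guarantee for every censoring rate is restored by placing landmarks at conditional quantiles of $W$. The best augmentation in (3.1) remains a ratio of expectations:
$$\Psi_j=\frac{E(w_jh\mid V)}{E(w_j\mid V)},\qquad w_j=\frac1{\pi(t_{j+1}\wedge X)}-\frac1{\pi(t_j\wedge X)},$$
with $\Psi_j$ arbitrary if the denominator is zero.

**Theorem 3.** *Assume $C\perp X\mid V$ and that $R(t_{j+1})\ge sR(t_j)$ almost surely for all $j$, where $0<s<1$. Then $\mathcal T$ guarantees efficiency*
$$\frac{4\sqrt s}{(1+\sqrt s)^2}.$$
*For every $s$, there is a normal regression in which this is the exact efficiency, for one coefficient, of the best landmark estimator relative to the fully augmented estimator.*

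If $R(t_j)=2^{-j}$, the guarantee exceeds $0.97$. There are then infinitely many landmarks, but a participant requires on average only $\sum_{j\ge0}2^{-j}=2$ of the $\Psi_j$.

Finally, we compare with maximum likelihood when the weights are bounded. The argument is the classical Kantorovich bound for incorrect weights (see Tukey, 1948), applied to the hazard representation.

**Proposition 2.** *Assume $C\perp X\mid V$, that the regression model holds with $\mathcal J$ finite and nonsingular, and that $\pi(X)\ge\delta>0$ almost surely. Then the estimator based on $\Phi^*(S^F)$ has efficiency at least $4\delta/(1+\delta)^2$, for every contrast, relative to the information bound with $f_{X\mid Z}$ known. The constant is attained.*

Combining this with Theorem 3, suppose that no participant has more than a 60% chance of being censored given $(X,V)$. The best landmark estimator with $s=1/2$ and the ordinary score is then at least 79% efficient relative to any regular estimator, even one that knows $f_{X\mid Z}$. If that chance is at most 20%, the efficiency is at least 95%.

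## 4. Numerical illustration

Table 1 evaluates the formula in Proposition 1(i). The losses are large for ordinary covariate distributions: an exponential covariate at 40% censoring gives efficiency $1/7$. In every cell with finite variances, the landmark estimator with $s=1/2$ has efficiency above $0.97$.

| Censoring rate $q$ | 0.10 | 0.25 | 0.40 | 0.45 | 0.60 | 0.70 |
|---|---|---|---|---|---|---|
| Uniform $X$ ($\xi=-1$) | 0.97 | 0.89 | 0.73 | 0.63 | 0.40 | 0.30 |
| Scaled Beta(1,3) $X$ ($\xi=-1/3$) | 0.93 | 0.75 | 0.40 | 0.24 | 0.07 | – |
| Exponential $X$ ($\xi=0$) | 0.88 | 0.57 | 0.14 | 0.04 | – | – |
| Worst case, $(1-2q)^2$ | 0.64 | 0.25 | 0.04 | 0.01 | 0.04 | 0.16 |

**Table 1. Asymptotic efficiency of the best AIPW slope estimator relative to full augmentation.** The slope is zero, the weights are known and the local rate is constant. A dash means that both variances are infinite.

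## 5. Discussion

The censoring rate does control how far the AIPW estimator can be improved, but the relevant rate is local and the relation is not monotone. When censoring is rare, few exit times are discarded. When censoring dominates, participants leave so quickly that their time on study says little about $X$. Between these extremes, the fraction of information lost can approach $4q(1-q)$.

The guarantees are relative. Under heavy censoring $B^*(S^F)$ can be infinite, and then no augmentation of $S^F$ gives a finite variance. Theorem 1 still applies to square-integrable influence functions such as the efficient one. An overall rate, such as the 78% reported for PREDICT-HD by Vazquez and others (2025), does not establish Condition C($a$). We have also not studied estimation of the augmentation or the landmarks. With correct weights, any fixed working choices of these leave (3.1) unbiased, but may reduce its efficiency.

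## Supplementary Material

### S1. Preliminary results

Write $Pg=E(g\mid O)$, $Qg=E(g\mid O_{\mathcal T})$, and $\|\cdot\|$ for the $L_2$ norm.

**Hazard representation.** These identities are due to Ritov and Wellner (1988) and Efron and Johnstone (1990). For square-integrable $g(X,V)$, Hardy's inequality gives $\|\bar g(X)\|\le2\|g\|$, so $r_g(X)$ is square-integrable. Differentiating $\bar F(t)\bar g(t)=\int_t^bg\,dF$ gives $\bar g'=-\lambda_Xr_g$. Hence
$$Pg=\bar g(W)+\Delta r_g(W)=\bar g(0)+\int r_g\,dM.$$
The martingale isometry, applied with and without censoring, gives
$$E(Pg\,Ph)=E\{\bar g(0)\bar h(0)+\pi r_gr_h\},\qquad E(gh)=E\{\bar g(0)\bar h(0)+r_gr_h\},\tag{S1}$$
where $\pi$, $r_g$ and $r_h$ are evaluated at $X$. When $B^*(h)$ is finite, the same isometry shows that $\Phi^*(h)$ has second moment $B^*(h)$ and that $E\{\Phi^*(h)Pg\}=E(hg)$ for all $g$. Thus $E\{\Phi^*(h)\mid X,V\}=h$.

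**Moments of (3.1).** Let $D_j=N(t_{j+1})-N(t_j)$. Given $(X,V)$, we have $EN(t)=1$ and $E\{N(t)N(t')\}=1/\pi(t\wedge X)$ for $t\le t'$. So the $D_j$ are conditionally uncorrelated, with mean zero and variance $w_j$. Only the finitely many with $t_j<X$ can be nonzero. Since $\Delta/\pi(W)=1+\sum_jD_j$,
$$\Phi_{\mathcal T}=h+\sum_j(h-\Psi_j)D_j,\qquad E(\Phi_{\mathcal T}^{\otimes2}\mid X,V)=h^{\otimes2}+\sum_jw_j(h-\Psi_j)^{\otimes2}.\tag{S2}$$
This gives the formulas for $B(h)$ and the best $\Psi_j$.

**Lemma 1.** *(E1) implies (E2).*

*Proof.* We use the factorization argument of Douglas (1966). For scalar $\Phi$, (E1) gives
$$|E(\Phi g)|=|E(\Phi Pg)|\le\kappa^{-1/2}\|\Phi\|\,\|Qg\|.$$
Thus $Qg\mapsto E(\Phi g)$ is a well-defined bounded linear functional on the range of $Q$. It is represented by a unique $\Phi^\circ$ in the closure of that range, and $\|\Phi^\circ\|^2\le\|\Phi\|^2/\kappa$. The function $\Phi^\circ$ depends only on $O_{\mathcal T}$, so $E(\Phi^\circ g)=E(\Phi^\circ Qg)=E(\Phi g)$ for all $g$. That is, $E(\Phi^\circ\mid X,V)=h$. The map $\Phi\mapsto\Phi^\circ$ is linear, so applying it to all linear combinations of the components of a vector gives the matrix inequality.

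It remains to put $\Phi^\circ$ in the form (3.1). On $\{\Delta=0,J=j\}$, $\Phi^\circ$ is a function of $V$, while (3.1) equals
$$\frac{\Psi_j}{\pi(t_j)}-\sum_{i<j}\Psi_i\Big\{\frac1{\pi(t_{i+1})}-\frac1{\pi(t_i)}\Big\}.$$
Choose $\Psi_0,\Psi_1,\dots$ successively so that the two agree. Their difference is then $\Delta f(X,V)$ for some $f$. Its conditional mean $\pi(X)f(X,V)$ is zero, so $f=0$ almost surely. ∎

Since $Pg=g$ on $\{\Delta=1\}$, $Pg=\bar g(W)$ on $\{\Delta=0\}$, and $Qg=QPg$,
$$\|Pg\|^2-\|Qg\|^2=E\sum_j\min_c\int_{t_j}^{t_{j+1}}(\bar g-c)^2\lambda_CR\,dt.$$
By (S1), $\|Pg\|^2\ge E\int_0^br_g^2\lambda_XR\,dt$. Therefore $\mathcal T$ guarantees efficiency $1-\ell$ whenever, for every $g$, almost every $V$ and every cell,
$$\min_c\int_{t_j}^{t_{j+1}}(\bar g-c)^2\lambda_CR\,dt\le\ell\int_{t_j}^{t_{j+1}}r_g^2\lambda_XR\,dt.\tag{S3}$$

**Lemma 2.** *Fix $V$ and a cell on which the right side of (S3) is finite, and let $\tau(t)=\log\{R(t_j)/R(t)\}$. Let $\phi$ be continuously differentiable on the range of $\tau$, except at one point $\tau^*=\tau(t^*)$, with $t^*<b$, near which $\phi=O(1/|\tau-\tau^*|)$. Suppose that $\phi\le0$ below $\tau^*$, $\phi\ge0$ above $\tau^*$, and*
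$$\phi'-\phi+p\phi^2+q/\ell\le0\qquad dH\text{-almost everywhere on the cell}.\tag{S4}$$
*Then (S3) holds.*

*Proof.* Put $z=\bar g-\bar g(t^*)$, $\lambda=\lambda_X+\lambda_C$ and $\Gamma=\phi(\tau)z^2R$. Where $\tau\ne\tau^*$, $\Gamma$ is locally absolutely continuous, and
$$\Gamma'=\lambda R\{(\phi'-\phi)z^2-2p\phi zr_g\}\le\lambda R\{pr_g^2-p(r_g+\phi z)^2-qz^2/\ell\}\le R(\lambda_Xr_g^2-\lambda_Cz^2/\ell).$$
By Cauchy–Schwarz, $z(t)^2\le|\tau(t)-\tau^*|\,\big|\int_{t^*}^tr_g^2\lambda_X\big|=o(|\tau(t)-\tau^*|)$. So $\Gamma\to0$ as $\tau\to\tau^*$.

Now integrate separately over $\{\tau<\tau^*\}$ and $\{\tau>\tau^*\}$. On the first set, if it is nonempty, $\Gamma$ starts nonpositive and ends at zero. On the second it starts at zero and stays nonnegative. Both increments are nonnegative, and $\lambda=0$ almost everywhere on $\{\tau=\tau^*\}$. Letting the upper limit increase to $t_{j+1}$ gives (S3) with $c=\bar g(t^*)$. ∎

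### S2. Proof of Proposition 1

Take $\beta_0=0$ and $\sigma=1$. The slope component of $\mathcal J^{-1}S^F$ is proportional to $h=(X-EX)\epsilon$, so $\kappa=B^*(h)/B(h)$.

**(i)** Here $\epsilon=Y$ is independent of $(X,C)$. On the scale of $T$, $\pi=e^{kt}$ and $r_h=-\epsilon e^{\xi t}/(1-\xi)$, and $\bar h(0)=0$. Thus
$$B^*=\frac1{(1-\xi)^2(1-k-2\xi)},\qquad\mathrm{var}(X)=\frac1{(1-\xi)^2(1-2\xi)}.$$
For $\xi\ne0$,
$$B=\mathrm{var}(X)+\xi^{-2}\min_c\int_0^\infty(e^{kt}-1)(e^{\xi t}-c)^2e^{-t}dt.$$
Let $M_j=\int_0^\infty(e^{kt}-1)e^{(j\xi-1)t}dt$, which equals $k/\{(1-k-j\xi)(1-j\xi)\}$ when finite.

If $k\ge1$, only $c=0$ gives a finite integral, and
$$\frac B{B^*}=\frac{\mathrm{var}(X)+M_2/\xi^2}{B^*}=\frac{1-k-2\xi}{1-2\xi}+\frac{k(1-\xi)^2}{\xi^2(1-2\xi)}=1+\frac k{\xi^2}.$$
If $k<1$, minimizing over $c$ subtracts from this expression the term
$$\frac{M_1^2}{M_0\xi^2B^*}=\frac{k(1-k)(1-k-2\xi)}{\xi^2(1-k-\xi)^2}=\frac k{\xi^2}-\frac k{(1-k-\xi)^2}.$$
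The case $\xi=0$ follows by dominated convergence. As $\xi\uparrow(1-k)/2$, $\kappa$ tends to $(1-k)^2/(1+k)^2=(1-2q)^2$.

**(ii)** Choose $\xi$ in (i) so that $\kappa<(1-2q)^2+\varepsilon$. If $k\ge1$, then $\xi<0$ and $X$ is bounded. If $k<1$, replace $X$ by $L(1-e^{-X/L})$. This map is increasing and 1-Lipschitz, so it increases neither $X$ nor $|r_h|$. By dominated convergence, the strict inequality persists for large $L$. In both cases we have a bounded $X$, with marginal survival function $\bar F_X$, such that
$$E\{(b-X)^2\bar F_X(X)^{-k}\}<\infty.\tag{S5}$$

Keep this law of $X$, set $\pi(t\mid y)=\bar F(t\mid y)^k$, and let $\beta_1\to0$. For $|\beta_1|\le1$, consider $f(x\mid y)/f_X(x)$, $\bar F(x\mid y)/\bar F_X(x)$, and the ratio of $f_Y(y)$ to the standard normal density. All three tend to one and lie between $\exp\{\pm K(1+|y|)\}$ for a constant $K$. Since $h=(x-EX)(y-\beta_1x)$, both $|r_h|$ and $|h(x,y)-h(b,y)|$ are at most $K(1+|y|)(b-x)$.

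By (S5) and dominated convergence, $B^*$ is finite and converges to its value at $\beta_1=0$. The same is true of $B$:

- If $k\ge1$, then $E(w\mid Y)=\infty$, the best $\Psi$ is $h(b,Y)$, and the same envelope applies.
- If $k<1$, then $E(w\mid Y)=k/(1-k)$, while $E(wh^j\mid Y)$ converges and is bounded by a multiple of $(1+|Y|)^j$ for $j=1,2$.

So the inequality holds for small $\beta_1\neq0$. For such slopes $\bar F(\cdot\mid y)$, and hence $\pi$, depends on $y$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

Apply Lemma 2 to the single cell $(0,b)$, where $H=1-e^{-\tau}$, with $\ell=4a(1-a)$. Because $a<1/2$,
$$\frac xa+\frac{1-x}{1-a}\le2\qquad\text{for }x\le a.\tag{S6}$$

**Low censoring: $qH\le a$.** Take $\phi=1/\{2(1-a)H\}$ and $\tau^*=0$. Then $\phi'-\phi=-1/\{2(1-a)H^2\}$, and (S4) becomes
$$\frac p{1-a}+\frac{qH^2}a\le2.$$
If $q\le a$, this follows from (S6). If $q>a$, each term is at most one.

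**High censoring: $pH\le a$.** Let $\zeta=1/(e^\tau-1)$, so that $1/H=1+\zeta$ and $\zeta'=-\zeta-\zeta^2$. Put $\omega=2a\{1-2(1-a)\zeta\}$ and take
$$\phi=\frac1\omega=\frac{e^\tau-1}{2a(e^\tau-3+2a)}.$$
This function has the required signs and a simple pole at $\tau^*=\log(3-2a)$. Since $\omega'+\omega=2a+4a(1-a)\zeta^2$, multiplying (S4) by $\omega^2/a$ turns it into
$$\frac pa+\frac q{1-a}\{1-2(1-a)\zeta\}^2\le2+4(1-a)\zeta^2.$$
If $p\le a$, the left side is at most $p/a+q/(1-a)+4(1-a)\zeta^2$, and (S6) applies. If $p>a$, then $q<1-a$ and $p/a\le1+\zeta$. The left side is then at most
$$2+\{1-4(1-a)\}\zeta+4(1-a)^2\zeta^2\le2+4(1-a)\zeta^2.$$

Thus (S3) holds in both cases. Since $1-\ell=(1-2a)^2$, Theorem 1 follows. ∎

For Corollary 1, recall that the covariance of a regular estimator's influence function $\varphi$ with the score of a submodel equals the derivative of the target along that submodel (Tsiatis, 2006, Theorem 3.2). Hence $E(\varphi g)=E(\mathcal J^{-1}S^Fg)$ for all bounded mean-zero $g(X,V)$, and so $E(\varphi\mid X,V)=\mathcal J^{-1}S^F$. Applying (E2) to $\varphi$ gives $\Sigma_{\rm AIPW}\preceq(1-2a)^{-2}\Sigma$. ∎

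### S4. Proof of Theorem 2

**The design.** Let $k=q/(1-q)$ and $\tilde\epsilon=Y-\beta_0-\beta_1x_0$, which equals $\epsilon$ on $\{X>x_0\}$. The true mean is constant beyond $x_0$, so for $t\ge x_0$,
$$\bar F(t\mid y)=c_1(y)e^{-t},\qquad\pi(t\mid y)=c_2(y)e^{-kt}.$$
Because the mean is bounded, $|\log c_1|$ and $|\log c_2|$ are at most $K(1+|y|)$. All expectations over $Y$ below are therefore finite.

Let $x_1$ exceed $x_0$ and all the landmarks. For smooth $u$ with compact support in $(x_1,\infty)$, set $g=u-u'$. Then $\int_t^\infty ge^{-x}dx=e^{-t}u(t)$ for every $t\ge0$. So $Eg(X)=0$, and
$$G=f(Y)g(X)\quad\text{has}\quad\bar G=f(Y)u,\qquad r_G=-f(Y)u'.\tag{S7}$$

**Choice of $u$.** Write $u=e^{\alpha x}\psi$ and $\nu^2=\int\psi'^2/\int\psi^2$. Since $\int\psi\psi'=0$,
$$\frac{\int u'^2e^{-2\alpha x}dx}{\int g^2e^{-2\alpha x}dx}=\frac{\alpha^2+\nu^2}{(1-\alpha)^2+\nu^2}.\tag{S8}$$
We can make $\nu$ arbitrarily small while imposing any finite set of homogeneous linear constraints on $u$. To do so, dilate a bump function until its $\nu$ is small, and take more disjoint translates of it than there are constraints. Some nonzero linear combination meets the constraints, and it has the same $\nu$.

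**(i)** The score for $\beta_2$ is $h=\tilde\epsilon g(X)$. It is orthogonal to the other regression scores $\epsilon$, $\epsilon\min(X,x_0)$ and $\epsilon^2-1$. Up to the common factor $1/Eg^2$, the influence functions being compared are therefore $\Phi^*(h)$ and
$$\frac{\Delta h}{\pi(W)}-U+\gamma^{\rm T}S_\eta,\qquad U=\sum_j\Psi_j(Y)D_j.\tag{S9}$$
We may assume that $U$ is square-integrable, since otherwise (S9) has infinite variance.

Impose the constraints $\int ge^{(k-1)x}dx=0$ and $E\{\Delta hS_\eta/\pi(W)\}=0$. The first gives $E\{h/\pi(X)\mid Y\}=0$, and (S7) gives $E(h\mid Y)=0$. On the support of $h$, each $w_j$ is a function of $Y$, except that the last also contains the term $1/\pi(X)$. Hence $E(hw_j\mid Y)=0$ for all $j$, and
$$E\{U\Delta h/\pi(W)\mid Y\}=-\sum_j\Psi_jE(hw_j\mid Y)=0.$$
The first term of (S9) is thus orthogonal to the others. The variance of (S9) is at least
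$$E\{h^2/\pi(X)\}=E(\tilde\epsilon^2c_1/c_2)\int g^2e^{(k-1)x}dx.$$
By (S7), $B^*(h)=E(\tilde\epsilon^2c_1/c_2)\int u'^2e^{(k-1)x}dx$. So the efficiency is at most (S8) with $\alpha=(1-k)/2$, which tends to $(1-2q)^2$ as $\nu\to0$.

**(ii)** Let $\mu=E(\tilde\epsilon c_1c_2)/E(c_1c_2)$ and $G=(\tilde\epsilon-\mu)g(X)$. This is the full-data score of the submodel in which $\beta_2=\vartheta$ and $X$ has density $e^{-x}\{1-\vartheta\mu g(x)\}$.

We first check, using (S1) and $\bar G(0)=0$, that $PG$ is orthogonal to every nuisance score.

- If $n$ is the full-data score for $\beta_0$, $\beta_1$ or $\sigma$, then $r_n=0$ beyond $x_0$. So $E(PG\,Pn)=0$.
- If $n=n(X)$, then $r_n$ does not depend on $Y$ beyond $x_0$. So $E(PG\,Pn)$ has the factor $E\{(\tilde\epsilon-\mu)c_1c_2\}=0$.
- Censoring scores are functions of $O$ with mean zero given $(X,Y)$, so they are orthogonal to $G$ and hence to $PG$.

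Since $PG$ differs from the observed score for $\beta_2$ by a nuisance score, it is the efficient score. With $K_0=E\{(\tilde\epsilon-\mu)^2c_1c_2\}>0$, the efficient information is
$$\|PG\|^2=K_0\int u'^2e^{-(1+k)x}dx.$$

Now impose $\int ue^{-(1+k)x}dx=0$ and $E(\Delta GS_\eta)=0$. By the first constraint and (S7), $\int\bar G\lambda_CR\,dt$ vanishes over every cell. Hence $QG=\Delta G$. Regularity along the submodel gives
$$1=E\{(\varphi+\gamma^{\rm T}S_\eta)G\}=E(\varphi\,\Delta G)=E\{(\varphi+\gamma^{\rm T}S_\eta)\Delta G\}.$$
By Cauchy–Schwarz, the variance is at least $1/E(\Delta G^2)$, where $E(\Delta G^2)=K_0\int g^2e^{-(1+k)x}dx$. The efficiency is therefore at most the reciprocal of (S8) with $\alpha=(1+k)/2$. This also tends to $(1-2q)^2$ as $\nu\to0$.

**The overall rate.** With $q=1/2$, the overall rate is $q_0\,\mathrm{pr}(W\le x_0)+\mathrm{pr}(W>x_0)/2$, where $\mathrm{pr}(W>x_0)=E\{\bar F(x_0\mid Y)^{1/(1-q_0)}\}$. It is continuous in $q_0$, with limits $e^{-x_0}/2$ and $1$ at the ends of $(0,1)$. Taking $x_0$ large enough therefore gives any prescribed rate. ∎

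### S5. Proof of Theorem 3

**The guarantee.** Fix a cell, and let $d=\tau(t_{j+1})\le\log(1/s)$. If $d=0$, (S3) is trivial. Otherwise let $\rho=\tanh(d/4)\in(0,1)$, and consider the equation
$$\phi'=\phi-\max(\phi^2,\rho^{-2}).$$
Its right side is always negative. Starting from $\phi(0)=0$, the solution decreases to $-\infty$ at some finite $\tau^*$. Continue it from $+\infty$ as $\tau$ passes $\tau^*$. The pole is simple, because $(1/\phi)'=1-1/\phi$ near it. The solution returns to zero at time
$$\int_{-1/\rho}^{1/\rho}\frac{d\phi}{\rho^{-2}-\phi}+\int_{|\phi|>1/\rho}\frac{d\phi}{\phi^2-\phi}=2\log\frac{1+\rho}{1-\rho}=d.$$
So $\phi$ has the signs required by Lemma 2. Since $p\phi^2+q\rho^{-2}\le\max(\phi^2,\rho^{-2})$, (S4) holds with $\ell=\rho^2$, whatever $q(t)$ is. Finally,
$$1-\rho^2\ge1-\Big(\frac{1-\sqrt s}{1+\sqrt s}\Big)^2=\frac{4\sqrt s}{(1+\sqrt s)^2}.$$

**Attainment.** Write $\chi=\sqrt s$. Let $Y=\beta_0+\beta_1I(X>3)+\epsilon$ with $\beta_1=0$ and $\sigma=1$, and let $(X,C)$ be independent of $Y$. Choose piecewise constant hazards as follows:

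- on $(0,1)$, censoring only, with $\pi(1)=(1+\chi)/2$;
- on $(1,2)$, events only, with $\bar F(2)=\chi$;
- on $(2,3)$, censoring only, with $\pi(3)=\chi$;
- after time 3, events only, at unit rate.

Take $t_1=3$ and $R(t_j)=s^j$. The relevant function is $h=\epsilon\{I(X>3)-\chi\}$. We have $r_h=0$ on $\{X>3\}$ and $\pi(X)=\pi(1)$ otherwise. So (S1) gives $B^*(h)=2\chi(1-\chi)/(1+\chi)$.

Only $w_0$ is nonzero. Put
$$A_1=E\{w_0I(X\le3)\}=\frac{(1-\chi)^2}{1+\chi},\qquad A_2=E\{w_0I(X>3)\}=1-\chi.$$
By (S2), the smallest landmark variance is
$$\chi(1-\chi)+\frac{A_1A_2}{A_1+A_2}=\chi(1-\chi)+\frac{(1-\chi)^2}2=\frac{1-\chi^2}2.$$
The ratio of $B^*(h)$ to this variance is $4\chi/(1+\chi)^2$. ∎

### S6. Proof of Proposition 2

With $f_{X\mid Z}$ known, the information is $\mathcal I=E\{(PS^F)^{\otimes2}\}$, and (S1) gives $\mathcal I\succeq\delta\mathcal J$. Since $\pi+\delta/\pi\le1+\delta$ for $\pi\in[\delta,1]$, (S1) also gives $\mathcal I+\delta B^*(S^F)\preceq(1+\delta)\mathcal J$. Hence
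$$\delta\,\mathcal J^{-1}B^*(S^F)\mathcal J^{-1}\preceq(1+\delta)\mathcal J^{-1}-\mathcal J^{-1}\mathcal I\mathcal J^{-1}\preceq\frac{(1+\delta)^2}4\,\mathcal I^{-1}.$$
The last step is the inequality $A\mathcal IA\succeq0$ for $A=(1+\delta)\mathcal I^{-1}/2-\mathcal J^{-1}$.

For equality, take a straight line with zero slope, $\sigma=1$ and $X$ uniform on $(1,2)$. Censor only before time 1, with $\pi(1\mid y)=\delta$ for $y>\beta_0$ and $\pi(1\mid y)=1$ otherwise. After centering $X$, the slope score has $\bar h(0)=0$ and the other scores have $r_h=0$, so all three matrices are block diagonal. The slope entries of $\mathcal J$, $\mathcal I$ and $B^*$ are $\mathrm{var}(X)$ times $1$, $(1+\delta)/2$ and $(1+1/\delta)/2$. The efficiency is therefore $4\delta/(1+\delta)^2$. ∎

## References

Beesack, P. R. (1961). Hardy's inequality and its extensions. *Pacific Journal of Mathematics* **11**, 39–61.

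Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields* **107**, 383–400.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society* **17**, 413–415.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* **18**, 38–62.

Han, K., Ma, Y., Marder, K. and Garcia, T. P. (2026). SPYCE: a doubly robust estimator for trials targeting early Huntington disease under outcome-dependent censoring. arXiv:2607.18501.

Hoshino, T., Otsu, T. and Toyabe, T. (2026). Survival analysis with nonrandomly missing censoring times. arXiv:2612.11229.

Hu, X. J., Lawless, J. F. and Suzuki, K. (1998). Nonparametric estimation of a lifetime distribution when censoring times are missing. *Technometrics* **40**, 3–13.

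Klaassen, C. A. J. and Wellner, J. A. (2021). Hardy's inequality and its descendants: a probability approach. *Electronic Journal of Probability* **26**. arXiv:2006.11818.

Koziol, J. A. and Green, S. B. (1976). A Cramér–von Mises statistic for randomly censored data. *Biometrika* **63**, 465–474.

Matsouaka, R. A. and Atem, F. D. (2020). Regression with a right-censored predictor, using inverse probability weighting methods. *Statistics in Medicine* **39**, 4001–4015.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemporary Mathematics* **80**, 191–219.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Boston: Birkhäuser, pp. 297–331.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. New York: Springer.

Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics* **19**, 91–92.

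Vazquez, J. E., Ashner, M. C., Ma, Y., Marder, K. and Garcia, T. P. (2024). Establishing the parallels and differences between right-censored and missing covariates. arXiv:2409.04684.

Vazquez, J. E., Ma, Y., Marder, K. and Garcia, T. P. (2025). Robust estimation under outcome dependent right censoring in Huntington disease: estimators for low and high censoring rates. arXiv:2511.15929.
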